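\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}
\title{Hiding in Plain Sight:\\ From Subspaces to the Number of Linear Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hiding in Plain Sight}
\institute{}
\maketitle

\begin{abstract}
The linear regions of a neural network are usually too many to enumerate, so they are counted on lines, planes, and other subspaces of the input. We determine how much such counts reveal. If a rectifier network with $d$ inputs and $L$ hidden layers has at most $s$ linear regions on every affine subspace of dimension $k<d$, then it has at most
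\[
(4d)^{dL}\, s^{\,d/k+(L-1)\max\{1,\,d/k-1\}}
\]
linear regions in total, whatever its width. The exponent is optimal for all $d$, $k$, and $L$. As depth grows, almost everything can be hidden: we construct networks of width $n$ with $(n/d-2)^{dL}$ linear regions, the largest possible order in $n$, such that no subspace of dimension $k<d$ meets more than $L(2n^2)^k$ of them. Magnitude pruning of these networks divides the number of linear regions by a factor exponential in $L$, while multiplying the count on most subspaces by such a factor. Finally, we characterize the growth rates that the counts in different dimensions can have together.
\end{abstract}

\section{Introduction}

Some quantities in deep learning are meaningful but out of reach, and others are within reach but hard to interpret. The number of linear regions of a network is of the first kind. The number of those regions that are crossed by a line or a plane is of the second kind, and it is routinely reported in place of the first. This paper is about what is lost in that exchange.

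On the side of theory, we know how many linear regions an architecture allows. A rectifier network with $d$ inputs and $L$ hidden layers of width $n$ has at most $(n+1)^{dL}$ of them~\cite{raghu}, and folding the input space in every layer attains that order in $n$~\cite{montufar}. Both the bound and the construction have been refined~\cite{serra}, and the bound has been adapted to pruned weight matrices~\cite{cai}.

On the side of measurement, linear regions have been counted along trajectories~\cite{raghu}, on lines~\cite{hr1}, and on planes~\cite{hr2,splinecam}. Lines remain a subject of study: Qi et al.~\cite{qi} bound the number of pieces along any segment in terms of the architecture, and \"Ozkan and Hirsch~\cite{oh} analyze the largest number of pieces along a line for random compositions. Cai et al.~\cite{cai} give a method for counting on subspaces of any dimension $k$, with which they follow the loss of linear regions under magnitude pruning.

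A subspace chosen at random is easy to fool, since a network may keep its linear regions inside a tiny ball. So let us be generous and allow the observer to inspect every subspace of dimension $k$. We are left with a question: \textbf{if all these subspaces meet few linear regions, how many can the network have?}

The closest answer that we know of comes from computational geometry. Chazelle, Edelsbrunner, and Guibas~\cite{ceg} for $d=2$, and T\'oth~\cite{toth} for every $d$, show that a convex subdivision of $\R^d$ in which every line meets at most $s$ cells has at most $\exp(O(s^{d-1}\log s))$ cells, and that this is tight. These results concern lines and arbitrary subdivisions. They leave open the role of depth, and whether a small network can define an extreme subdivision.

One could also hope for less than an estimate. To compare a network with its pruned version, it would be enough for both counts to change in the same direction. Hence our second question: \textbf{do counts on subspaces at least rank networks correctly, perhaps once their dimension is large enough?}

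We answer both questions through the following results:
\begin{enumerate}
\item[(i)] We bound the number of linear regions by a power of the largest count on a $k$-dimensional subspace. The bound does not depend on width and needs no genericity assumption. For lines and fixed depth, it replaces the exponential bound above by $O(s^{(d-1)L+1})$ (Section~\ref{sec:bound}).
\item[(ii)] We show that the exponent is optimal for all $d$, $k$, and $L$, even if each neuron has at most $2d$ incoming weights (Section~\ref{sec:sharp}).
\item[(iii)] We construct networks with the largest possible order of linear regions whose counts on all proper subspaces grow only linearly with depth (Section~\ref{sec:hide}).
\item[(iv)] We show that magnitude pruning can move the two counts exponentially far in opposite directions, and that the growth rates of the counts in dimensions $1,\dots,d$ obey only the obvious constraints (Section~\ref{sec:compare}).
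\end{enumerate}

\section{Notation}\label{sec:notation}

We consider feedforward networks with input $x$ in $\X=(0,1)^d$ and $L$ hidden layers. Each neuron applies $[t]_+=\max\{0,t\}$ to its \emph{preactivation}, which is an affine function of the outputs of the previous layer. The \emph{width} is the largest number of neurons in a layer. The \emph{pattern} of an input is the vector of signs of the preactivations.

We define \emph{cells} layer by layer, starting from $\cP_0=\{\X\}$. On a cell $K\in\cP_{l-1}$, the preactivations of layer $l$ are affine functions of $x$. Let $\cA_K$ be the ordered list of those that are not constant, extended to $\R^d$. Repeated functions count as different members. The \emph{children} of $K$ are the nonempty sets obtained from $K$ by prescribing a strict sign to each member of $\cA_K$, and $\cP_l$ consists of all children of cells in $\cP_{l-1}$. Cells are open and convex. The \emph{linear regions} are the cells in $\cP_L$, and different linear regions have different patterns. These are the full-dimensional regions counted in~\cite{cai}, except that we also allow a preactivation to vanish on an entire cell.

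A \emph{$k$-flat} is an affine subspace of dimension $k$. We write $N$ for the number of linear regions and $S_k$ for the largest number of them met by a $k$-flat, so that
\[
S_1\le S_2\le\dots\le S_d=N.
\]
Since $h$ hyperplanes cut a $k$-flat into at most $(h+1)^k$ cells, every network of width $n$ has $S_k\le(n+1)^{kL}$.

For a set $J$ of affine functions, $H_J$ is their common zero set, with $H_\emptyset=\R^d$. We call $J$ \emph{independent} if the linear parts of its members are linearly independent, and \emph{independent on} a flat if the same holds for their restrictions to that flat.

\section{The Linear Regions Seen from Subspaces}\label{sec:bound}

Fix $1\le k<d$ and a network, and let $s=S_k$. The flats that reveal the work of a layer are those that run along the $k$-dimensional faces of the cells of the previous layer. We will bound how fast the number of such flats grows. The argument has five ingredients. Much of the care goes into parallel, repeated, and concurrent hyperplanes, which cannot be dismissed when networks are pruned.

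\medskip\noindent\textbf{(i) The Cells of One Layer:}
Let $\cA$ be an ordered list of nonconstant affine functions. A set $J\subseteq\cA$ is \emph{nbc}, for ``no broken circuit'', if it is independent and there is no nonempty $I\subseteq J$ for which some member of $\cA$ preceding all of $I$ vanishes on $H_I$. Subsets of nbc sets are nbc. The following form of Zaslavsky's theorem is classical~\cite{zaslavsky,ot}, and we include its short proof.

\begin{lemma}\label{lem:nbc}
The list $\cA$ cuts a nonempty open convex set $K$ into as many cells as there are nbc sets $J$ with $H_J\cap K\ne\emptyset$.
\end{lemma}

\begin{proof}
We use induction on the length of the list, in all dimensions at once. Both numbers are $1$ for the empty list. Append a function $g$ with zero set $H$, which does not affect whether sets without $g$ are nbc. If $H$ misses $K$ or is the zero set of an earlier function, then neither number changes. Otherwise, restrict the earlier functions to $H$ and drop those that become constant. The number of cells grows by the number of cells into which this restricted list cuts $K\cap H$. By definition, $J\cup\{g\}$ is nbc exactly when $J$ is nbc in the restricted list, so the second number grows by the same amount. \qed
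\end{proof}

\noindent\textbf{(ii) The Crossings of a Flat:}
A flat that meets few linear regions cannot cross many intersections of hyperplanes.

\begin{lemma}\label{lem:cross}
For every $k$-flat $\Lambda$ and layer $l$, there are at most $s$ pairs $(K,J)$ such that $K\in\cP_{l-1}$, the set $J\subseteq\cA_K$ is nbc and independent on $\Lambda$, and $H_J\cap\Lambda\cap K\ne\emptyset$.
\end{lemma}

\begin{proof}
Each such pair keeps these properties when $\Lambda$ is translated slightly. If a set $I$ is independent but not independent on $\Lambda$, then $H_I$ misses almost every translate of $\Lambda$. Hence we may assume that $\Lambda$ misses $H_I$ for all such subsets $I$ of all lists of the network. In particular, no member of any list vanishes identically on $\Lambda$, so the linear regions cover a dense subset of $\Lambda\cap\X$.

Let $(K,J)$ be one of the pairs. We claim that $J$ is nbc in the restriction of $\cA_K$ to $\Lambda$. Otherwise, some $g$ preceding a nonempty $I\subseteq J$ vanishes on $H_I\cap\Lambda\neq\emptyset$. Then $I\cup\{g\}$ is not independent on $\Lambda$ and has a common zero in $\Lambda$, so by our assumption it is not independent. Thus $g$ is constant on $H_I$, and the constant is zero, which contradicts that $J$ is nbc.

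By Lemma~\ref{lem:nbc} applied in $\Lambda$, the number of children of $K$ met by $\Lambda$ is at least the number of pairs $(K,J)$. By density, $\Lambda$ meets a linear region inside each of those children. Summing over $K$ completes the proof. \qed
\end{proof}

\noindent\textbf{(iii) The Core of a Cell:}
We cannot perturb the network into general position, since that may increase $S_k$. Instead, we keep the network and shrink each cell to a polytope, which we call its \emph{core}.

\begin{lemma}\label{lem:core}
There are simple $d$-polytopes $P_K\subset K$ for all $K\in\cP_0\cup\dots\cup\cP_{L-1}$, and offsets $\varepsilon_g>0$ for all members $g$ of all lists $\cA_K$, with these properties:
\begin{enumerate}
\item[(a)] The interior of $P_K$ meets every linear region contained in $K$.
\item[(b)] If $J\subseteq\cA_K$ is independent and $H_J$ meets a face $F$ of $P_K$, then $J$ is independent on $\aff F$.
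\item[(c)] The affine hull of each $k$-face of the core of a child of $K$ has the form
\[
\aff F\cap\{x: g(x)=\pm\varepsilon_g\text{ for } g\in J\}
\]
for some choice of signs, some nbc set $J\subseteq\cA_K$, and some face $F$ of $P_K$ that has dimension $k+|J|$ and meets $H_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $P_\X$ by moving each side of the cube inward by its own offset. For a child $K'$ of $K$, let
\[
P_{K'}=\{x\in P_K\cap K' : |g(x)|\ge\varepsilon_g\text{ for all }g\in\cA_K\}.
\]
We choose the offsets one at a time, layer by layer and following the order of each list. Each is taken small enough for the finitely many requirements below. Let $\mathbb F$ be the field generated by the coefficients of all functions in all lists. We also take each offset outside the countable field generated by $\mathbb F$ and the earlier offsets. The offsets and the number $1$ are then linearly independent over $\mathbb F$.

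For (a), fix one point in each linear region. With small offsets, it is interior to the core of each cell that contains it.

For (b), let $x\in P_K\cap H_J$. The inequalities defining $P_K$ have the form $h\ge\varepsilon_h$, where $h$ has coefficients in $\mathbb F$. Suppose that the linear parts of those that are tight at $x$, together with the linear parts of $J$, are dependent. The dependency can be taken over $\mathbb F$, so some nontrivial combination $\sum_h c_hh+\sum_{g\in J}c_gg$ is a constant in $\mathbb F$. Evaluating at $x$ gives $\sum_hc_h\varepsilon_h\in\mathbb F$. Hence all $c_h$ vanish, and then so do all $c_g$, a contradiction. This proves (b). With $J=\emptyset$, it shows that the tight inequalities at any point are independent, so $P_K$ is simple.

For (c), let $x$ be in the relative interior of a $k$-face of $P_{K'}$. Let $F$ be the smallest face of $P_K$ containing $x$, and let $J=\{g\in\cA_K:|g(x)|=\varepsilon_g\}$. The tight inequalities of $P_{K'}$ at $x$ are independent. Therefore $J$ is independent, $\dim F=k+|J|$, and the affine hull is as stated.

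Whenever $H_J$ misses a face $F$ of $P_K$, the number $\min_F\max_{g\in J}|g|$ is positive, and we require the offsets of $\cA_K$ to be smaller. Hence $H_J$ meets $F$ in our case. Whenever $h\in\cA_K$ precedes an independent set $I\subseteq\cA_K$ and vanishes on $H_I$, we can write $h=\sum_{g\in I}c_gg$, and we require $|c_g|\varepsilon_g<\varepsilon_h/d$ for all $g\in I$. If such an $I$ were contained in $J$, then $|h(x)|<\varepsilon_h$, contrary to $x\in P_{K'}$. Hence $J$ is nbc. \qed
\end{proof}

\noindent\textbf{(iv) The Walk to the Boundary:}
If $H_J$ meets a face $F$ of a core and $\dim F>|J|$, then $H_J$ also meets a facet of $F$. Indeed, $H_J\cap\aff F$ contains a line through a point of $F$, and $F$ is bounded. Repeating this step, we reach a face of any prescribed dimension between $|J|$ and $\dim F$. Few walks end at the same face, since a face of a simple $d$-polytope lies in at most $2^d$ faces, of which at most $d$ have dimension larger by one.

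\medskip\noindent\textbf{(v) The Shadow of a Family:}
For a family $\cJ$ of $j$-element sets, the \emph{shadow} $\partial\cJ$ consists of the $(j-1)$-element subsets of its members.

\begin{lemma}\label{lem:shadow}
If $j\ge k$ and every set of size $j-k$ lies in at most $s$ members of $\cJ$, then $|\cJ|\le s^{1/k}|\partial\cJ|$.
\end{lemma}

\begin{proof}
For $|I|=j-k$, let $\cJ_I=\{J\setminus I: I\subseteq J\in\cJ\}$, and suppose that it is nonempty. Write its members as increasing $k$-tuples. The Loomis--Whitney inequality~\cite{lw} bounds $|\cJ_I|^{k-1}$ by the product of the sizes of the $k$ projections that omit one coordinate, and hence by $|\partial\cJ_I|^k$. Since $|\cJ_I|\le s$, we get $|\cJ_I|\le s^{1/k}|\partial\cJ_I|$. Summing over $I$ gives $\binom jk|\cJ|\le s^{1/k}\binom{j-1}{k-1}|\partial\cJ|$. \qed
\end{proof}

With these ingredients, we can bound the whole by its sections.

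\begin{theorem}\label{thm:bound}
Let $1\le k<d$ and $\beta=\max\{1,d/k-1\}$. Every rectifier network with $d$ inputs and $L$ hidden layers satisfies
\[
N\le(4d)^{dL}\,S_k^{\,d/k+(L-1)\beta}.
\]
\end{theorem}

\begin{proof}
For $0\le l\le L-1$, let $T_l$ be the number of distinct affine hulls of $k$-faces of the cores of cells in $\cP_l$. Then $T_0\le3^d$. Now fix a layer $l\in\{1,\dots,L\}$. For $0\le j\le d$, let $E_j$ be the number of triples $(K,F,J)$ in which $K\in\cP_{l-1}$, the set $J\subseteq\cA_K$ is nbc of size $j$, and $F$ is a face of $P_K$ of dimension $\max\{j,k\}$ that meets $H_J$.

First, consider the triples with $j\le k$. For them, $\aff F$ is one of $T_{l-1}$ flats, and that flat together with $(K,J)$ determines the triple. By Lemmas~\ref{lem:core}(b) and~\ref{lem:cross},
\begin{equation}\label{eq:low}
E_0+\dots+E_k\le sT_{l-1}.
\end{equation}

Next, let $j>k$. Fix $K$ and a $j$-face $F$ of $P_K$, and let $\cJ$ be the family of sets $J$ that complete a triple. Suppose that a set $I$ of size $j-k$ lies in a member of $\cJ$. By Lemma~\ref{lem:core}(b), $\Lambda=\aff F\cap H_I$ is a $k$-flat. For each $J\in\cJ$ containing $I$, the set $J\setminus I$ is nbc, is independent on $\Lambda$, and has a common zero in $\Lambda\cap K$. By Lemma~\ref{lem:cross} there are at most $s$ such sets, so Lemma~\ref{lem:shadow} gives $|\cJ|\le s^{1/k}|\partial\cJ|$. For each $J'\in\partial\cJ$, the walk in (iv) yields a facet $F'$ of $F$ that meets $H_{J'}$. The triple $(K,F',J')$ is counted by $E_{j-1}$ and arises from at most $d$ faces $F$. Therefore
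\begin{equation}\label{eq:high}
E_j\le d\,s^{1/k}E_{j-1}\qquad\text{for }k<j\le d.
\end{equation}
Combining (\ref{eq:low}) and (\ref{eq:high}), for $k\le r\le d$ we have
\begin{equation}\label{eq:sum}
E_0+\dots+E_r\le(1+d+\dots+d^{r-k})\,s^{r/k}\,T_{l-1}\le d^ds^{r/k}\,T_{l-1}.
\end{equation}

Suppose that $l<L$. By Lemma~\ref{lem:core}(c), each flat counted by $T_l$ is determined by a cell $K$, an nbc set $J$ of size $j\le d-k$, a $(k+j)$-face $F$ meeting $H_J$, and one of at most $2^d$ choices of signs. By (iv), $F$ contains a face of dimension $\max\{j,k\}$ that meets $H_J$, and that face lies in at most $2^d$ faces. Using (\ref{eq:sum}) with $r=\max\{k,d-k\}$, we obtain
\[
T_l\le4^d(E_0+\dots+E_{d-k})\le(4d)^ds^\beta\,T_{l-1}.
\]

Finally, let $l=L$. By Lemmas~\ref{lem:core}(a) and~\ref{lem:nbc}, $N$ is the number of pairs $(K,J)$ with $K\in\cP_{L-1}$ and $J$ nbc such that $H_J$ meets the interior of $P_K$. By (iv), each pair extends to a triple. So (\ref{eq:sum}) with $r=d$ gives $N\le d^ds^{d/k}T_{L-1}$, and the recurrence for $T_l$ completes the proof. \qed
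\end{proof}

The proof only uses that each cell is cut by hyperplanes. It therefore also covers convolutions, skip connections, and other piecewise linear activations of one variable. It covers the domain $\R^d$ as well, since a large enough cube meets every linear region.

\section{Attaining the Bound with Sparse Networks}\label{sec:sharp}

The exponent in Theorem~\ref{thm:bound} suggests a construction. Each layer but the last should create $s^\beta$ places at which to continue, and no $k$-flat should pass through many of them. The last layer should then put $s^{d/k}$ cells at each place.

Let $\Sigma=\{z\in\R^d:z>0,\ \|z\|_1<1\}$. A \emph{gadget} is a list of nonconstant affine functions, all positive on $\{z\ge0:\|z\|_1\ge1\}$, together with some \emph{marked points} in $\Sigma$. At each marked point exactly $d$ of the functions vanish, and these are independent. If all linear parts have positive coefficients, then each hyperplane has a bounded intersection with the orthant. In that case it suffices to have the marked points in the open orthant, since shrinking the picture toward the origin gives the required positivity and brings them into $\Sigma$. We use two gadgets, in which $q\ge d$ is a prime and $s=q^k$.

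\medskip\noindent\textbf{(i) The Grid:}
Take algebraically independent reals $c_{i,a}$ for $1\le i\le d$ and $a\in\mathbb F_q$, and the $dq$ functions $y_i-c_{i,a}$. Mark the point $(c_{1,\pi(1)},\dots,c_{d,\pi(d)})$ for each polynomial $\pi$ over $\mathbb F_q$ of degree less than $d-k$. This is a Reed--Solomon code~\cite{rs}: there are $q^{d-k}=s^{d/k-1}$ marked points, and each is determined by any $d-k$ of its coordinates.

A $k$-flat contains at most $\kappa=(k+1)^{d-k}$ marked points. To see this, write it as a graph over $k$ of the coordinates, and let $\mathbb E$ be the field generated by the numbers $c_{j,a}$ of those coordinates. Any other coordinate $y_i$ is an affine function of them with $k+1$ real coefficients. Its values at marked points of the flat lie in the span of those coefficients over $\mathbb E$. Since the numbers $c_{i,a}$ are linearly independent over $\mathbb E$, at most $k+1$ values occur, which proves the claim. Sets with this property are called subspace evasive; see~\cite{st} for integer grids.

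Substituting $y=Az+b$, with $A$ invertible and entrywise positive and with $b$ such that all $q^d$ grid points have $z>0$, and then shrinking, gives a gadget. All of its $(q+1)^d$ cells meet $\Sigma$, and a $k$-flat meets at most $(dq+1)^k\le(d+1)^ds$ of them.

\medskip\noindent\textbf{(ii) The Stack:}
Mark the points $(t,t^2,\dots,t^d)$ for $t=1,\dots,s$. A $k$-flat contains at most $k+1\le\kappa$ of them. Their coordinate sums are distinct. Hence we can pass $d$ independent hyperplanes through each of them, with normals so close to $\one=(1,\dots,1)$ that hyperplanes through different points do not meet in the closed orthant. Shrinking gives a gadget. By Lemma~\ref{lem:nbc}, it cuts the open orthant into at most $2^ds\le(d+1)^ds$ cells.

\begin{theorem}\label{thm:sharp}
For all $1\le k<d$ and $L\ge1$ there is a constant $C$ such that, for infinitely many $s$, some rectifier network with $d$ inputs, $L$ hidden layers, and at most $2d$ nonzero weights into each neuron has
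\[
S_k\le Cs\qquad\text{and}\qquad N\ge s^{\,d/k+(L-1)\beta}.
\]
\end{theorem}

\begin{proof}
We build networks $\cN_l$ with $l$ layers, each having a single \emph{default} pattern on $\{z\ge0:\|z\|_1\ge1\}$. The preactivations of $\cN_1$ are the functions of the grid. Thus $N(\cN_1)-1\ge s^{d/k}$ and $S_k(\cN_1)\le(d+1)^ds$.

For $\cN_{l+1}$, use the grid if $k\le d/2$ and the stack otherwise. In both cases there are $s^\beta$ marked points. The first layer has preactivations $g$ and $-g$ for each function $g$ of the gadget, which makes $|g|=[g]_++[-g]_+$ available to the second layer. For each marked point $p$, at which $g_1,\dots,g_d$ vanish, we add a separate copy of $\cN_l$ with input
\[
z^p=\bigl(|g_1(z)|,\dots,|g_d(z)|\bigr)/\varepsilon .
\]
This copy has its default pattern outside $O_p=\{z:\|z^p\|_1<1\}$, and $O_p$ shrinks to $p$ as $\varepsilon\to0$. For small $\varepsilon$, the sets $O_p$ are disjoint, lie in $\Sigma$, and meet only the hyperplanes of the gadget through their own marked point. Moreover, no $k$-flat meets $\kappa+1$ of them, or else a limit of such flats would contain $\kappa+1$ marked points. In particular, $\cN_{l+1}$ has a default pattern.

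The first layer cuts $O_p$ into $2^d$ pieces, and $z\mapsto z^p$ is an affine bijection from each piece onto $\Sigma$. On one piece, only the pattern of copy $p$ varies, and it takes all the values that $\cN_l$ takes on $\Sigma$. Outside the sets $O_p$, only the pattern of the first layer varies. Hence
\[
N(\cN_{l+1})-1\ge s^\beta\bigl(N(\cN_l)-1\bigr),\qquad
S_k(\cN_{l+1})\le(d+1)^ds+2^d\kappa\,S_k(\cN_l).
\]
By induction, $\cN_L$ is as required. \qed
\end{proof}

\section{Hiding Linear Regions from Subspaces}\label{sec:hide}

The networks above spend new neurons on every marked point, so their width grows exponentially with depth. We now hide linear regions using fixed width, with the same weights in all layers after the first. We start from the sawtooth folding of Mont\'ufar et al.~\cite{montufar} and Telgarsky~\cite{telgarsky}, and we insert between folds a linear map that stretches different directions at very different rates.

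\medskip\noindent\textbf{(i) The Fold:}
Let $m\ge1$ and $b_a=a/(2m)$ for $0\le a\le2m$. With $2m+2$ neurons we can compute
\begin{align}
\zeta(t)={}&2m\bigl([b_1-t]_+-[-t]_++[t-b_1]_+-[t-1]_+\bigr)\notag\\
&+4m\sum_{a=2}^{2m-1}(-1)^{a+1}[t-b_a]_+ .\label{eq:zeta}
\end{align}
This function equals $1$ outside $(0,1)$ and at $b_a$ for even $a$, equals $0$ at $b_a$ for odd $a$, and is linear in between. We apply it to vectors coordinatewise. The breakpoints cut $\X$ into $(2m)^d$ open \emph{boxes}, and $\zeta$ maps each of them affinely onto $\X$.

For a parameter $\rho\in(0,1)$, the set $\{y:\|\zeta(y)\|_\infty<\rho\}$ consists of $m^d$ open cubes of side $\rho/m$ in $\X$, which we call \emph{wells}. Their centers form the grid $\Delta=\{b_1,b_3,\dots,b_{2m-1}\}^d$. Let $\eta=\rho/(6d)$ and $\Gamma=\{y:\zeta(y)=\eta\one\}$. Then $\Gamma$ is a grid with $2m$ values per coordinate and one point in each box. On the box of $\gamma\in\Gamma$, we have $\zeta(y)=\eta\one+2mD_\gamma(y-\gamma)$ for a diagonal matrix $D_\gamma$ of signs.

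\medskip\noindent\textbf{(ii) The Directions:}
For an orthonormal basis $u_1,\dots,u_d$, let $U_j=u_1\wedge\dots\wedge u_j$ and $U_0=1$. We use the standard inner product on exterior powers, on which matrices act factor by factor. For points $p_0,\dots,p_r$, an integer $0\le j\le d-r$, and a diagonal matrix $D$ of signs, consider
\begin{equation}\label{eq:omega}
\Omega=(p_1-p_0)\wedge\dots\wedge(p_r-p_0)\wedge DU_j .
\end{equation}

\begin{lemma}\label{lem:basis}
We can choose $\rho$ and the basis so that:
\begin{enumerate}
\item[(a)] the vector $v=u_d$ is positive and $2v_i<v_1<3v_i$ for all $i\ge2$;
\item[(b)] $\langle U_r,\Omega\rangle\ne0$ whenever $j=0$ and $p_0,\dots,p_r$ lie in the closures of $r+1$ wells with affinely independent centers, one point in each; and
\item[(c)] $\langle U_{r+j},\Omega\rangle\ne0$ for all $j$ and $D$ whenever $p_0,\dots,p_r\in\Gamma$ are affinely independent.
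\end{enumerate}
\end{lemma}

\begin{proof}
Fix affinely independent points, $j$, and $D$. Then $\langle U_{r+j},\Omega\rangle$ is an analytic function of the basis on the connected manifold $SO(d)$. If the basis is a signed permutation of the standard one, then $DU_j=\pm U_j$. Up to sign, the function is then the $r\times r$ minor of the vectors $p_i-p_0$ on the coordinates given by $u_{j+1},\dots,u_{j+r}$. Some such minor is nonzero, so the zero set of the function is nowhere dense.

Condition (a) defines a nonempty open set of bases. We pick one in it that satisfies (b) when the points are the centers of the wells. By continuity, (a) and (b) hold on a neighborhood of this basis once $\rho$ is small. Fixing such a $\rho$ fixes $\Gamma$, and some basis in that neighborhood satisfies the finitely many conditions in (c). \qed
\end{proof}

\noindent\textbf{(iii) The Stretch:}
For a large $\tau$, which will depend only on the choices made so far, let
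\[
M=\sum_{j=1}^d\tau^ju_ju_j^T,\qquad f(y)=M(\zeta(y)-\eta\one),\qquad y^0=x,\quad y^l=f(y^{l-1}).
\]
Layer $l$ of our network has $d$ \emph{blocks}. Block $i$ consists of the neurons in (\ref{eq:zeta}) with $t=y^{l-1}_i$. The width is $n=d(2m+2)$, and the output is $y^L$.

Since $\|M^{-1}\|=1/\tau$, we have $\eta\one+M^{-1}\X\subset\X$ for large $\tau$. Then $f^{-1}(\X)$ is the union of the sets $\varphi_\gamma(\X)$ for $\gamma\in\Gamma$, one in each box, where
\begin{equation}\label{eq:branch}
\varphi_\gamma(y)=\gamma+D_\gamma By,\qquad B=M^{-1}/(2m),
\end{equation}
and $f(\varphi_\gamma(y))=y$ for $y\in\X$.

\medskip\noindent\textbf{(iv) The Escape:}
If $y\in\R^d$ lies in no well, then $\zeta(y)\in[0,1]^d$ has a coordinate that is at least $\rho$. By Lemma~\ref{lem:basis}(a),
\[
v^T(\zeta(y)-\eta\one)\ge(\rho-3d\eta)\min_iv_i=\tfrac\rho2\min_iv_i .
\]
Since $M/\tau^d\to vv^T$, for large $\tau$ all coordinates of $f(y)$ exceed $1$, for all such $y$. In particular, $f(y)$ again lies in no well. So if $y^l$ lies in no well, then layers $l+2,\dots,L$ all have one fixed pattern, and we say that they are \emph{at rest}.

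\medskip\noindent\textbf{(v) The Addresses:}
If $y^0,\dots,y^{l-1}$ all lie in wells, then
\[
x=\varphi_{\gamma_1}\circ\dots\circ\varphi_{\gamma_{l-1}}(y^{l-1})
\]
for unique $\gamma_i\in\Gamma$, and the well of $y^{l-1}$ has a center $\delta\in\Delta$. We call $(\gamma_1,\dots,\gamma_{l-1},\delta)$ the \emph{address of length $l$} of $x$. There are exponentially many addresses, but a flat sees only a bounded number of them. The proof uses invariant cones in exterior powers, a device from the theory of dominated splittings~\cite{bg}.

\begin{lemma}\label{lem:address}
For all large enough $\tau$ the following holds. For every $l\ge1$ and $k<d$, the points of a $k$-flat have at most $(2m)^k$ addresses of length $l$.
\end{lemma}

\begin{proof}
We first choose $\tau$. The multivectors $\Omega$ in Lemma~\ref{lem:basis}(b) and (c) form a compact set. So there is a $\theta>0$ such that $|\langle U_{r+j},\Omega\rangle|\ge2\theta\|\Omega\|>0$ for all of them. Call a $j$-vector $\omega$ \emph{good} if $|\langle U_j,\omega\rangle|\ge\theta\|\omega\|>0$. On $j$-vectors, $B$ is symmetric with top eigenvector $U_j$, and its other eigenvalues are smaller by a factor of at least $\tau$. Hence a good $\omega$ satisfies $B\omega=c(U_j+e)$ with $c\ne0$ and $\|e\|\le1/(\theta\tau)$.

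Now let $p_0,\dots,p_r\in\Gamma$ be affinely independent with $r+j\le d$, let $z_i\in\varphi_{p_i}(\X)$, and let $D$ be a diagonal matrix of signs. By (\ref{eq:branch}), $z_i=p_i+O(1/\tau)$. Therefore
\begin{equation}\label{eq:step}
(z_1-z_0)\wedge\dots\wedge(z_r-z_0)\wedge DB\omega=c\,\bigl(\Omega+O(1/\tau)\bigr),
\end{equation}
where $\Omega$ is one of the finitely many multivectors in Lemma~\ref{lem:basis}(c), and the error is uniform over all choices. We take $\tau$ so large that (\ref{eq:step}) is good whenever $\omega$ is good. This choice does not involve $l$.

Arrange the addresses of length $l$ seen on a $k$-flat $\Lambda$ in a tree by their prefixes. Let the \emph{rank} of an internal node be the dimension of the affine hull of the letters that follow it. An $r$-flat projects injectively to some $r$ coordinates, so it contains at most $(2m)^r$ points of $\Gamma$ or of $\Delta$. Thus a node of rank $r$ has at most $(2m)^r$ children. If the ranks sum to at most $k$ along every path from the root, then by induction the tree has at most $(2m)^k$ leaves, and we are done.

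Otherwise, there is a point $x\in\Lambda$ with address $(\gamma_1,\dots,\gamma_{l-1},\delta)$ along which the ranks sum to more than $k$. Choose integers $r_1,\dots,r_l\ge0$, bounded by these ranks, with sum $k+1\le d$. For each position $i$, choose $r_i$ points of $\Lambda$ whose addresses agree with that of $x$ before position $i$, and whose letters at position $i$ are affinely independent together with that of $x$. For such a point $x'$, (\ref{eq:branch}) gives
\[
x'-x=D_{\gamma_1}B\cdots D_{\gamma_{i-1}}B\,\bigl(y^{i-1}(x')-y^{i-1}(x)\bigr).
\]
Let $\xi_i$ be the wedge of the $r_i$ vectors $y^{i-1}(x')-y^{i-1}(x)$, with $\xi_i=1$ if $r_i=0$. The wedge of all $k+1$ differences $x'-x$ is then $\omega_1$, where
\[
\omega_l=\xi_l,\qquad\omega_i=\xi_i\wedge D_{\gamma_i}B\,\omega_{i+1}\quad\text{for }i<l.
\]
The multivector $\omega_l$ is good by Lemma~\ref{lem:basis}(b), and each step of the recursion has the form (\ref{eq:step}). Hence $\omega_1$ is good and thus nonzero. But $k+1$ differences of points in a $k$-flat are linearly dependent, a contradiction. \qed
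\end{proof}

\begin{theorem}\label{thm:hide}
Let $d,m\ge1$ and $n=d(2m+2)$. For large enough $\tau$ and for every depth $L$, the network above has width $n$ and satisfies
\[
N\ge(2m)^{dL}=(n/d-2)^{dL}\qquad\text{and}\qquad S_k\le L\,(2n^2)^k\quad\text{for all }1\le k<d .
\]
\end{theorem}

\begin{proof}
On each of the $(2m)^{dL}$ open sets $\varphi_{\gamma_1}\circ\dots\circ\varphi_{\gamma_L}(\X)$, the point $y^{l-1}$ lies in the box of $\gamma_l$ for every $l$. These sets therefore have constant and distinct patterns, which gives the bound on $N$.

Consider a point of a $k$-flat that lies in a linear region. Let $l\le L-1$ be largest such that $y^0,\dots,y^{l-1}$ all lie in wells, with $l=0$ allowed. By (iv), the layers after $l+1$, if any, are at rest. Each layer cuts a cell by at most $n-d$ distinct hyperplanes, so the points with $l=0$ account for at most $n^k$ patterns.

For $l\ge1$, Lemma~\ref{lem:address} leaves at most $(2m)^k$ addresses of length $l$, and each address fixes the pattern of layers $1,\dots,l-1$. Only $d$ of the hyperplanes $y_i=b_a$ meet a well, so layer $l$ then has at most $(d+1)^k$ patterns on the flat. For each of them, layer $l+1$ has at most $n^k$. Since $2m(d+1)\le2n$, each of the $L$ values of $l$ accounts for at most $(2n^2)^k$ patterns. \qed
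\end{proof}

The hidden regions belong to the function and not just to its patterns, since the output $y^L$ is a different affine map on each of the $(2m)^{dL}$ sets. Note also that for $d=2k$, Theorem~\ref{thm:bound} forces $S_k=\Omega(n^{2kL/(L+1)})$ on any network with this many linear regions. So no exponent of $n$ smaller than $2k$ works for all $d$ and $L$.

\section{Comparing Networks Based on Subspaces}\label{sec:compare}

We return to the second question. Cai et al.~\cite{cai} remove the weights of smallest absolute value from each layer and count linear regions on subspaces spanned by samples. Let us do so with the network of Theorem~\ref{thm:hide}, without fine-tuning. We leave the first layer as it is, because it already has a single weight per neuron.

\begin{theorem}\label{thm:prune}
Let $d,m\ge2$ and let $\tau$ be large enough. In each of the layers $2,\dots,L$ of the network of Theorem~\ref{thm:hide}, keep the fraction $1/d^2$ of the weights with largest absolute value. Then:
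\begin{enumerate}
\item[(a)] The number of linear regions falls from at least $(2m)^{dL}$ to at most $(2m+2)^{d+L-1}$.
\item[(b)] For $1\le k<d$, the number met by the flat through $k+1$ independent uniform points of $\X$ rises from at most $L(2n^2)^k$ to at least $(2m)^{L-1}$, with probability at least $(1-1/m)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:zeta}), the weights from block $j$ to block $i$ of the next layer have absolute value $2m|M_{ij}|$ or $4m|M_{ij}|$. Since $M/\tau^d\to vv^T$, Lemma~\ref{lem:basis}(a) gives $M_{11}>2M_{ij}>0$ for $(i,j)\ne(1,1)$ and large $\tau$. Hence exactly the weights between first blocks survive. After the first layer, all other blocks have constant preactivations. The first block of layer $l$ now reads the $(l-1)$-st iterate at $x_1$ of
\[
\psi(t)=M_{11}\zeta(t)-\eta(M\one)_1 .
\]
Thus each layer after the first splits a cell into at most $2m+2$ parts, which proves (a).

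We have $\psi<0$ where $\zeta=0$, and $\psi\ge M_{11}(1-d\eta)>1$ where $\zeta=1$. So $\psi$ maps each interval $(b_a,b_{a+1})$ affinely onto a superset of $[0,1]$. By induction, each of these intervals contains $(2m)^{L-1}$ open subintervals on which the first blocks have constant and distinct patterns with no zero sign. With probability $(1-1/m)^2$, the first coordinates of the first two samples differ by at least $1/m$. Then $x_1$ traverses a whole interval $(b_a,b_{a+1})$ along the segment between them. Almost surely, this segment meets the hyperplanes of the first layer in only finitely many points. It therefore meets a linear region over each subinterval, which proves (b). \qed
\end{proof}

For example, with $d=2$, width $40$, and $20$ layers, the network has more than $10^{50}$ linear regions and no line meets more than $64{,}000$. After pruning to density $1/4$, fewer than $10^{28}$ remain, and most sampled lines meet more than $10^{23}$.

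Raising the dimension of the subspaces does not help in general. Even the counts in all lower dimensions together put only a trivial constraint on the growth rate in the next one.

\begin{theorem}\label{thm:profile}
Let $\alpha_1,\dots,\alpha_d$ be real numbers. There are networks with $d$ inputs, width at most $n$, and $L$ hidden layers such that
\[
\frac{\log S_k}{L\log n}\to\alpha_k\quad\text{for all }1\le k\le d\qquad\text{as }n,L\to\infty
\]
if and only if $0\le\alpha_1\le\dots\le\alpha_d$ and $\alpha_k\le k$ for all $k$.
\end{theorem}

\begin{proof}
The conditions are necessary by Section~\ref{sec:notation}. Conversely, place $d$ modules side by side. Module $j$ is the network of Theorem~\ref{thm:hide} in dimension $j$, with $m_j=\lceil n^{\alpha_j/j}/(8d^2)\rceil$ and with input $(dx_1-j+1,x_2,\dots,x_j)$. The total width is at most $n/4+4d^2$, which is at most $n$ for large $n$.

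Outside the slab $(j-1)/d<x_1<j/d$, the input of module $j$ lies in no well, so its layers $2,\dots,L$ are at rest. The first layer separates the slabs. Hence a linear region in slab $j$ is determined by the pattern of the first layer, for which there are at most $(n+1)^d$ choices, and by the pattern of module $j$.

A $k$-flat is mapped to a flat of dimension at most $k$ in the input of module $j$. If $j>k$, the module has at most $L(2n^2)^k$ patterns on it. If $j\le k$, the module has at most $(2m_j+2)^{jL}$ patterns in total, and it has at least $(2m_j)^{jL}$ on a generic translate of the span of the first $k$ coordinate axes. Therefore
\[
\max_{j\le k}(2m_j)^{jL}\le S_k\le d(n+1)^d\Bigl(L(2n^2)^k+\max_{j\le k}(2m_j+2)^{jL}\Bigr).
\]
Since $\log m_j/\log n\to\alpha_j/j$, the limit is $\max_{j\le k}\alpha_j=\alpha_k$. \qed
\end{proof}

\section{Conclusion}

We asked what the linear regions on subspaces say about the linear regions of the whole network. First, at fixed depth the two counts are polynomially related, and Theorems~\ref{thm:bound} and~\ref{thm:sharp} give the exact exponent for every input dimension, subspace dimension, and depth. Second, that relation fades as depth grows: by Theorem~\ref{thm:hide}, a network can have nearly as many linear regions as its architecture allows while every hyperplane meets only a number linear in the depth. Third, Theorems~\ref{thm:prune} and~\ref{thm:profile} show that counts on subspaces need not rank networks correctly, not even a network and its own pruned version.

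These are worst-case statements. The networks of Section~\ref{sec:hide} have large and ill-conditioned weights, and they do not contradict the measurements on trained networks in~\cite{cai,hr1,hr2}. They show that passing from such measurements to the total number of linear regions requires a hypothesis on the weights. Finding one that trained networks satisfy is a natural next step.

\end{document}
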